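# Sequential Probability Ratio Tests without Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen's consecutive sequential probability ratio tests for stochastic processes compare densities of the current state, and their risk bounds assume that this state is sufficient. We determine what happens for random walks when it is not. Suppose that the hypotheses have different means and that the alternative has finite variance. For a light-tailed null, the probability that the ratio ever reaches $1/\alpha$ is at most $(1+o(1))\alpha$, and we find the exact constant in the non-arithmetic case. For null tails $\exp(-x^\kappa)$, Wald's bound survives for small $\alpha$ when $\kappa>1/2$ and fails by an unbounded factor when $\kappa<1/2$. At $\kappa=1/2$ an explicit constant decides. With finite variances alone, the probability is $O(\alpha^{2/3})$, and this exponent is best possible. As an application, Chen's risk bounds hold at small risks for all positive, bounded, symmetric unimodal location densities with an exponential moment.

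## 1 Introduction

Consider i.i.d. observations $X_1,X_2,\dots$ with density $p$ under a null measure $P$ and density $q$ under an alternative $Q$. Suppose that only the running total $S_n=X_1+\dots+X_n$ is retained. Writing $p_n,q_n$ for convolution powers, define
$$
\Upsilon_n=\frac{q_n(S_n)}{p_n(S_n)},\qquad R(\alpha)=P\{\Upsilon_n\ge 1/\alpha\text{ for some }n\ge1\}. \tag{1}
$$
The tests of Chen [1, Section 5], whose framework includes discrete time, are built from such ratios of one-time densities. His Theorems 9–11 assume that the law of the past given the present does not depend on the hypothesis. Then $\Upsilon_n$ is the likelihood ratio of the whole sample, and the inequality of Ville [2] and Wald [3] gives $R(\alpha)\le\alpha$. For random walks this is essentially a restriction to exponential families. Outside them $\Upsilon_n$ is still well defined, but it need not be a supermartingale. We ask how much of Wald's bound remains.

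Sufficiency is the classical justification for monitoring the density ratio of a statistic; see Cox [4] and Hall, Wijsman and Ghosh [5]. It is also the key assumption of Grünwald and Koolen [6]. For insufficient statistics, Marin, Pillai, Robert and Rousseau [7] related consistency of the ratio to separation of means. Sharp crossing probabilities are provided by nonlinear renewal theory [8, 9, 10] and by exact forms of Ville's inequality [11]. Each of these approaches has at least one of three limitations for our problem: (i) it needs sufficiency or a supermartingale; (ii) it concerns one sample size at a time; (iii) it needs an expansion as a random walk plus a controlled perturbation, which our assumptions do not supply. We know of no earlier determination of $R(\alpha)$ for general insufficient totals.

Section 2 gives general maximal inequalities. Sections 3 and 4 treat light and heavy tails. Section 5 applies the results to consecutive sequential probability ratio tests (CSPRTs), and Section 6 concludes. The proofs are in the appendices.

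We use the following conventions. The sample space $G$ is $\mathbb R^d$ or $\mathbb Z^d$; in the second case integrals are sums. A density is *regular* if it is bounded and, when $G=\mathbb Z^d$, the differences of its support points generate $\mathbb Z^d$. **Throughout, $p$ and $q$ are regular, $p$ has a finite mean $\mu_0$, and $q$ has mean $\mu\ne\mu_0$ and a finite second moment.** When $d=1$, we write $\sigma^2$ for the variance of $q$ and take $\Delta=\mu-\mu_0>0$. Positive constants $c,C$ may depend on $p,q$ and may change between occurrences.

## 2 Maximal Inequalities for General Distributions

A union bound over $N$ observations loses a factor $N$. The true loss is at most of order $\sqrt N$, and this leads to a bound for an unlimited horizon.

**Theorem 1.** *(I) For every $\alpha\in(0,1)$ and $N\ge1$,*
$$
P\Big\{\max_{n\le N}\Upsilon_n\ge\frac1\alpha\Big\}\le\alpha\Big(1+\frac12\sum_{n=1}^{N-1}\|q_n*p-q_{n+1}\|_1\Big)\le C\alpha\sqrt N. \tag{2}
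$$
*(II) If $P\{|X_1|>x\}=O(x^{-\gamma})$ with $\gamma>1$, then $R(\alpha)=O\big(\alpha^{(2\gamma-2)/(2\gamma-1)}\big)$. In particular, $R(\alpha)=O(\alpha^{2/3})$ whenever $p$ has a finite second moment.*

The proof is in Appendix A. Theorem 4 shows that these exponents are sharp.

## 3 Light-Tailed Distributions

Let $\psi(t)=\ln E_Pe^{t\cdot X_1}$ and $I(v)=\sup_t[t\cdot v-\psi(t)]$. Suppose that $\mu$ is interior to the convex hull of the support of $p$. The supremum defining $I(\mu)$ is then attained at a unique $\lambda$. Put
$$
W_n=\lambda\cdot S_n-n\psi(\lambda),
$$
and let $\tilde P$ be the i.i.d. law with density $e^{\lambda\cdot x-\psi(\lambda)}p(x)$. Let $D=\tilde EW_1$, and let $H$ be the first positive value of $(W_n)$. We call the problem *non-arithmetic* if $\lambda\cdot G$ and $\psi(\lambda)$ generate a dense subgroup of $\mathbb R$. This is automatic when $G=\mathbb R^d$ and $\lambda\neq0$.

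**Theorem 2.** *If $I(\mu)>0$, then*
$$
\limsup_{\alpha\to0}\frac{R(\alpha)}\alpha\le\frac D{I(\mu)}\le1 .
$$
*In the non-arithmetic case,*
$$
\lim_{\alpha\to0}\frac{R(\alpha)}\alpha=\frac{D}{I(\mu)}\cdot\frac{1-\tilde Ee^{-H}}{\tilde EH}<1, \tag{3}
$$
*so that $R(\alpha)\le\alpha$ for all sufficiently small $\alpha$.*

The proof is in Appendix B. For $d=1$, the condition $I(\mu)>0$ says only that $E_Pe^{tX_1}<\infty$ for some $t>0$.

The limit (3) depends on the alternative only through its mean. Its second factor is the classical overshoot constant [9]. Its first factor equals $1$ when $\lambda$ is interior to the domain of $\psi$, but the theorem also covers cases where no exponential tilt of $p$ has mean $\mu$.

The restriction to small $\alpha$ is necessary. Take $p=N(0,1)$ and $q=N(\mu,2)$. At $\mu=0$, the ratio $2^{-1/2}\exp(S_n^2/4n)$ is almost surely unbounded. Hence, for each fixed $\alpha$, $R(\alpha)\to1$ as $\mu\downarrow0$. The example also explains why we assume different means.

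## 4 Heavy-Tailed Distributions

In this section $d=1$.

### 4.1 Tails of Weibull Type

**Theorem 3.** *Suppose that $p(x)=e^{-g(x)}$ for all large $x\in G$, where $g'$ is positive, continuous and regularly varying with index $\kappa-1$, and $0<\kappa<1$. Define $N=N(\alpha)$ by $g(N)=\ln(1/\alpha)$. Then, as $\alpha\to0$,*
$$
\frac{R(\alpha)}\alpha=\frac{1+o(1)}{\sigma g'(N)}\sqrt{\frac{\Delta}{2\pi N}}+o(1). \tag{4}
$$
*In particular, if $g(x)=cx^\kappa+\text{const}$, then*
$$
\lim_{\alpha\to0}\frac{R(\alpha)}\alpha=\begin{cases}0,&\kappa>1/2,\\[2pt] \dfrac1{c\sigma}\sqrt{2\Delta/\pi},&\kappa=1/2,\\[6pt] \infty,&\kappa<1/2.\end{cases}
$$

The proof is in Appendix C. The formula compares two lengths. Under $P$, the walk reaches height $N$ by one large jump, whose excess over $N$ has scale $1/g'(N)$. Under $Q$, the total at that height is spread over a scale $\sqrt N$. The same comparison makes $e^{-\sqrt x}$ critical in queueing theory [12, 13].

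### 4.2 Lower Bounds

The square-root condition remains necessary when smoothness of the tail is replaced by monotonicity.

**Theorem 4.** *(I) Suppose that $p(x)$ is positive and non-increasing for large $x\in G$, and let $c_*=\liminf_{x\to\infty}x^{-1/2}\ln(1/p(x))$. Then, with $1/0=\infty$,*
$$
\limsup_{\alpha\to0}\frac{R(\alpha)}\alpha\ge\frac1{c_*\sigma}\sqrt{2\Delta/\pi}.
$$
*(II) If $\gamma>1$, $P\{|X_1|>x\}=O(x^{-\gamma})$ and $\liminf_{x\to\infty}x^{\gamma+1}p(x)>0$, then*
$$
R(\alpha)\asymp\alpha^{(2\gamma-2)/(2\gamma-1)}.
$$

The proof is in Appendix D. Theorem 3 shows that the constant in (I) is sharp. For a lognormal null, no bound $R(\alpha)\le C\alpha$ holds. Letting $\gamma\downarrow2$ in (II) shows that the exponent $2/3$ cannot be improved under finite variance.

## 5 CSPRTs on Location Parameters

Let the observations have density $f(x-\theta)$ on $\mathbb R$, where $f$ is positive, bounded, even and non-increasing on $[0,\infty)$. The likelihood of the whole sample need not be unimodal, as Chen's Theorem 3 requires. For the mixture $0.9N(0,1)+0.1N(0,100)$, it already fails with two observations at distance $10$.

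However, convolutions of symmetric unimodal densities are symmetric unimodal, by Wintner's theorem [14]. So the likelihood $f_n(S_n-n\theta)$ of the total is always unimodal. Passing to the total restores one of Chen's assumptions at the cost of the other, sufficiency.

Fix $\theta_1'<\theta_1''\le\theta_2'<\dots<\theta_{m-1}''$, with $\theta_0''=-\infty$ and $\theta_m'=\infty$. For $0\le i<m$, let $\mathscr H_i$ state that $\theta_i''\le\theta\le\theta_{i+1}'$. Choose $\alpha_i,\beta_i\in(0,1)$ for $0<i<m$, set $\alpha_m=\beta_0=0$, and put
$$
\Upsilon_{n,i}=\frac{f_n(S_n-n\theta_i'')}{f_n(S_n-n\theta_i')}.
$$
Applied to these ratios, Chen's rule is the following.

> *Stop at the first $n$ for which some $j\in\{0,\dots,m-1\}$ satisfies $\Upsilon_{n,i}\ge1/\alpha_i$ for all $0<i\le j$ and $\Upsilon_{n,i}\le\beta_i$ for all $j<i<m$. Accept $\mathscr H_j$.*

**Theorem 5.** *Suppose that $\int e^{t|x|}f(x)\,dx<\infty$ for some $t>0$. Then the test terminates almost surely for every $\theta$. Moreover, there is $\alpha_*>0$, depending only on $f$ and the widths $\theta_i''-\theta_i'$, such that whenever all $\alpha_i,\beta_i\le\alpha_*$,*
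$$
\Pr\{\text{Reject }\mathscr H_i\mid\theta\}\le\alpha_{i+1}+\beta_i\qquad\text{for all }\theta_i''\le\theta\le\theta_{i+1}',\quad 0\le i<m .
$$

The proof is in Appendix E. The transition of Theorem 3 also occurs for the ordinary two-boundary test with equal risks.

**Theorem 6.** *Let $f(x)\propto e^{-|x|^\kappa}$ with $0<\kappa<1$. Take $m=2$, $\alpha_1=\beta_1=\alpha$ and $\Delta=\theta_1''-\theta_1'$. As $\alpha\to0$, the ratio $\Pr\{\text{Reject }\mathscr H_0\mid\theta_1'\}/\alpha$ tends to $0$ if $\kappa>1/2$, to $\sqrt{\Delta/(60\pi)}$ if $\kappa=1/2$, and to $\infty$ if $\kappa<1/2$.*

The proof is in Appendix F.

## 6 Conclusion

For running totals with different means, the validity of Wald's bound at small risks is governed by the tail of the null distribution. Light tails need no sufficiency, the critical Weibull tail is $e^{-c\sqrt x}$, and polynomial tails change the power of $\alpha$. We have not obtained a numerical value for $\alpha_*$, nor treated processes other than random walks.

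## Appendix A. Proof of Theorem 1

The following notation serves all the appendices. Put $a=\ln(1/\alpha)$, $z_n=\ln(q_n/p_n)$, $Z_n=z_n(S_n)$, and
$$
A=\{(n,x):0<p_n(x)\le\alpha q_n(x)\},\qquad \mathcal C(\delta,n_1)=\{(n,x):n\ge n_1,\ |x-n\mu|\le\delta n\}.
$$
We call the second set a *cone*. The walk *visits* a set if some $(n,S_n)$ belongs to it, so $R(\alpha)$ is the $P$-probability of visiting $A$.

The Hsu–Robbins theorem [15] states that a random walk $T_n$ with centred, square-integrable steps satisfies $\sum_n\Pr\{|T_n|>\delta n\}<\infty$ for every $\delta>0$.

**Lemma 1.** *For every cone $\mathcal C$, as $\alpha\to0$,*
$$
\alpha^{-1}\sum_nP\{(n,S_n)\in A\setminus\mathcal C\}\le\sum_nQ\{(n,S_n)\in A\setminus\mathcal C\}\to0 .
$$

*Proof.* The inequality follows from the definition of $A$. The sets $A$ decrease to the empty set, and $\sum_nQ\{(n,S_n)\notin\mathcal C\}<\infty$. Apply dominated convergence. □

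**Statement (I).** Let $v_n(x)$ be the $P$-probability, given $S_n=x$, of visiting $A$ at one of the times $n,\dots,N$. Set $v_{N+1}=0$. The function
$$
\chi_n(x)=v_n(x)-\int v_{n+1}(x+y)p(y)\,dy
$$
is non-negative and vanishes off $A$. Telescoping twice gives
$$
\int p_1v_1=\sum_{n\le N}\int p_n\chi_n\le\alpha\sum_{n\le N}\int q_n\chi_n=\alpha\Big[\int q_1v_1+\sum_{n<N}\int(q_{n+1}-q_n*p)v_{n+1}\Big].
$$
Since $0\le v_n\le1$, the first inequality in (2) follows.

For the second we use Mineka's argument [16]. By regularity, there are $k$ and $c>0$ such that $\int\min(q_k,q_k(\cdot+y))\ge c$ for all small $y\in\mathbb R^d$, or for all unit vectors $y\in\mathbb Z^d$. Thus a block of $k$ steps contains, with probability $c$, an independent summand uniform on $\{0,y\}$.

A unit shift changes the binomial$(l,\frac12)$ law by $O((1+l)^{-1/2})$ in total variation. Averaging over the number $l$ of such blocks and using the triangle inequality gives
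$$
\|q_n(\cdot+y)-q_n\|_1\le C(1+|y|)n^{-1/2}\qquad(y\in G).
$$
Since $p$ and $q$ have finite means, $\|q_n*p-q_n*q\|_1\le Cn^{-1/2}$.

**Statement (II).** Let $\delta=|\mu-\mu_0|/2$. Let $Y_i$ be the component of $X_i-\mu_0$ in the direction of $\mu-\mu_0$, and put $T_n=Y_1+\dots+Y_n$. A visit to $\mathcal C(\delta,1)$ at time $n$ forces $T_n\ge\delta n$.

We use the usual Fuk–Nagaev truncation. Put $s=\gamma\ln N/(\delta N)$ and $\eta=(\gamma-1)\delta/(2\gamma)$. Splitting at $Y_1=1/s$, and using dominated convergence below that point, gives
$$
E_P[e^{sY_1};Y_1\le\eta N]\le1+o(s)+N^{(\gamma-1)/2}O(s^\gamma)=1+o(s).
$$
The exponential maximal inequality now yields
$$
P\Big\{\max_{n\le2N}T_n\ge\delta N\Big\}\le2NP\{Y_1>\eta N\}+e^{-s\delta N+o(sN)}=O(N^{1-\gamma}).
$$
Summing over $N,2N,4N,\dots$ shows that the cone is visited after time $N$ with probability $O(N^{1-\gamma})$. By (I) and Lemma 1, $R(\alpha)\le C(\alpha\sqrt N+N^{1-\gamma})$. Take $N=\lceil\alpha^{-2/(2\gamma-1)}\rceil$. □

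## Appendix B. Proof of Theorem 2

We first prove a ratio limit theorem of the Chung–Erdős and Stone type [17], in a form that allows $\lambda$ to lie on the boundary of the domain of $\psi$.

**Lemma 2.** *Let $f$ be regular, and let $v$ be interior to the convex hull of its support. Define $\psi,I,\lambda$ as in Section 3, with $(f,v)$ in place of $(p,\mu)$.*

*(i) $n^{-1}\ln f_n(x)\to-I(v)$ as $n\to\infty$ and $x/n\to v$.*

*(ii) For every $\varepsilon>0$ there is a cone about $v$ in which any two points satisfy*
$$
\Big|\ln\frac{f_{n'}(x')}{f_n(x)}+\lambda\cdot(x'-x)-(n'-n)\psi(\lambda)\Big|\le\varepsilon(1+|x'-x|+|n'-n|).
$$

*Proof.* We use the local large deviation theorem [18]. If $u$ is regular with compact support and rate function $J$, then
$$
u_l(z)=(1+o(1))(2\pi l)^{-d/2}\sqrt{\det J''(z/l)}\;e^{-lJ(z/l)}, \tag{5}
$$
uniformly for $z/l$ in compact subsets of the interior of the convex hull of its support.

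Apply (5) to $f\mathbf 1_{|x|\le K}$ after normalization. This gives $\liminf n^{-1}\ln f_n(x)\ge-I_K(v)$, where $\psi_K,I_K$ are computed from the unnormalized truncation. The non-empty compact sets $\{t:t\cdot v-\psi_K(t)\ge\inf_LI_L(v)\}$ decrease with $K$ and so have a common point. Hence $I_K(v)\downarrow I(v)$, which proves the lower bound in (i).

Let $F(x)=e^{\lambda\cdot x-\psi(\lambda)}f(x)$. Write $F=\eta u+(1-\eta)w$, where $u$ is $F$ conditioned on $|x|\le K$. Then
$$
F_n=\sum_{l=0}^nb(n,l)\,u_l*w_{n-l},\qquad b(n,l)=\binom nl\eta^l(1-\eta)^{n-l}.
$$
The term $l=0$ is at most $e^{\lambda\cdot x-n\psi(\lambda)}\|f\|_\infty(\int_{|y|>K}f)^{n-1}$. Fix $K$ so large that this is eventually below $e^{-n}$ for $x/n$ near $v$. The other convolutions are bounded by $\|u\|_\infty$. Thus $F_n(x)=O(1)$, which completes (i).

Let $j\in\{0,1\}$ and let $y$ be bounded. For each $\varepsilon>0$ there is $c>0$ such that, for large $l$ and all $z$,
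$$
|u_{l+j}(z+y)-u_l(z)|\le\varepsilon u_l(z)+e^{-cl}.
$$
When $z/l$ is near the mean of $u$, this follows from (5), since $J$ and $J'$ vanish at the mean. Elsewhere both densities are exponentially small, by boundedness of $u$ and Hoeffding's inequality.

Also $b(n+1,l+1)/b(n,l)=\eta(n+1)/(l+1)=1+O(\varepsilon)$ when $|l/n-\eta|\le\varepsilon$, and the remaining weights have exponentially small sum. Therefore
$$
|F_{n+j}(x+y)-F_n(x)|\le C\varepsilon F_n(x)+e^{-c'n}.
$$
By (i), $F_n(x)=e^{o(n)}$ as $x/n\to v$. So $F_{n+j}(x+y)/F_n(x)\to1$, uniformly for bounded $y$.

Two points of a cone can be joined by $O(1+|x'-x|+|n'-n|)$ such bounded steps, staying within bounded distance of the segment between them. Summing logarithms proves (ii). □

Write $I=I(\mu)$. Apply Lemma 2 at $v=\mu$ to $p$, and to $q$, for which the tilt is zero. Then $z_n(x)/n\to I$ as $x/n\to\mu$. Moreover, for each $\varepsilon>0$, any two points of a suitable cone satisfy
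$$
\big|z_{n'}(x')-z_n(x)-\lambda\cdot(x'-x)+(n'-n)\psi(\lambda)\big|\le\varepsilon(1+|x'-x|+|n'-n|). \tag{6}
$$

By regularity, the closed group generated by the support of $W_1$ is the same under $Q$ and $\tilde P$. It is $\mathbb R$ in the non-arithmetic case, and some $s\mathbb Z$ otherwise. Accordingly, put $\langle\phi\rangle_u=\int\phi$ or $\langle\phi\rangle_u=s\sum_{j\in\mathbb Z}\phi(u+js)$.

**Lemma 3.** *Let $\phi\ge0$ be continuous, vanish on $(-\infty,-1]$, and satisfy $\phi(u)\le Ce^{-u}$. Put $\phi(\infty)=0$. As $a\to\infty$, all limit points of $\sum_nE_Q\phi(Z_n-a)$ lie between $\inf_u\langle\phi\rangle_u/I$ and $\sup_u\langle\phi\rangle_u/I$.*

*Proof.* Since $E_QW_1=I>0$, we can fix $\varepsilon$ so that
$$
Y_i=\lambda\cdot X_i-\psi(\lambda)-\varepsilon(1+|X_i|)
$$
has positive $Q$-mean. Let $\mathcal C$ be the corresponding cone in (6). If the walk is in $\mathcal C$ at times $n$ and $n+k$, then
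$$
Z_{n+k}-Z_n\ge Y_{n+1}+\dots+Y_{n+k}-\varepsilon. \tag{7}
$$
By Hsu–Robbins, $\sum_kQ\{Y_1+\dots+Y_k\le L\}<\infty$ for every $L$, and the expected time outside $\mathcal C$ is finite. Applying (7) at the first visit to $\mathcal C$ with $Z_n\in[b,b+1]$ gives
$$
\sup_b\sum_nQ\{b\le Z_n\le b+1\}<\infty. \tag{8}
$$
We may therefore assume that $\phi$ has compact support.

Fix $L>2$. Let $\rho$ be the first time in $\mathcal C$ with $Z_\rho>a-L$. Almost surely $\rho$ is finite and tends to infinity with $a$. So, with probability tending to one, the walk is in $\mathcal C$ from time $\rho-1$ onward. By (6) and (8),
$$
Q\{Z_\rho-a>-L/2\}\le o(1)+C\sum_{j\ge0}Q\{C(1+|X_1|)>L/2+j\}. \tag{9}
$$
The last sum tends to zero as $L\to\infty$.

In $\sum_nE_Q\phi(Z_n-a)$, times outside $\mathcal C$ contribute $o(1)$ by Lemma 1, and times in $\mathcal C$ before $\rho$ contribute nothing. For fixed $k$,
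$$
Z_{\rho+k}-Z_\rho-(W_{\rho+k}-W_\rho)\to0
$$
in probability, since the walk eventually stays in every cone. Inequality (7) gives a summable bound for the terms with large $k$. The strong Markov property thus gives
$$
\sum_nE_Q\phi(Z_n-a)=E_QU(Z_\rho-a)+o(1),\qquad U(u)=\sum_{k\ge0}E_Q\phi(u+W_k).
$$
By the renewal theorem for walks with positive mean [8], $U$ is bounded and $U(u)-\langle\phi\rangle_u/I\to0$ as $u\to-\infty$. Use (9) and let $L\to\infty$. □

To prove the theorem, we sum over the time and place of a crossing, in the spirit of Woodroofe's local method [8]. We use the last crossing, which avoids conditioning on the past.

Put $V(a)=e^aR(e^{-a})$. Jensen's inequality gives $E_PW_1<0$. Define
$$
M=\max_{k\ge1}W_k,\qquad \phi(u)=e^{-u}P\{M<-u\}\mathbf 1_{u\ge0}.
$$
Given $\varepsilon$, take a cone $\mathcal C=\mathcal C(\delta,n_1)$ satisfying (6), with $\delta<|\mu-\mu_0|$. Under $P$ it is visited finitely often. Let $\chi(n,x)$ be the $P$-probability, starting from $(n,x)$, of no later visit to $A\cap\mathcal C$. Lemma 1 and a change of density at the single time $n$ give
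$$
V(a)=o(1)+\sum_nE_Q\big[e^{a-Z_n}\chi(n,S_n);\ (n,S_n)\in A\cap\mathcal C\big].
$$

Set
$$
M'_\varepsilon=\sup_{k\ge1}[W_k+\varepsilon(1+|S_k|+k)],\qquad M''_\varepsilon=\max_{1\le k\le1/\varepsilon}[W_k-\varepsilon(1+|S_k|+k)].
$$
By the strong law, both tend to $M$ almost surely under $P$ as $\varepsilon\to0$. Let $(n,x)\in A\cap\mathcal C(\delta/2,n_2)$, with $n_2$ large. The next $\lfloor1/\varepsilon\rfloor$ steps stay in $\mathcal C$ with probability at least $1-\varepsilon$. So (6) gives, with $u=z_n(x)-a$,
$$
P\{M'_\varepsilon<-u\}\le\chi(n,x)\le P\{M''_\varepsilon<-u\}+\varepsilon .
$$
Multiply these bounds by $e^{-u}\mathbf 1_{u\ge0}$ and call the results $\phi_\varepsilon^-$ and $\phi_\varepsilon^+$. Both tend to $\phi$ in $L^1$. By Lemma 1 for the smaller cone,
$$
\sum_nE_Q\phi^-_\varepsilon(Z_n-a)-o(1)\le V(a)\le\sum_nE_Q\phi^+_\varepsilon(Z_n-a)+o(1).
$$

Average this over thresholds in $[a-\eta,a]$, where $0<\eta<1$. The averaged test functions are continuous, so Lemma 3 applies. Letting $\varepsilon\to0$ shows that the limit points of $\bar V(a)=\eta^{-1}\int_{a-\eta}^aV$ lie between $\inf_u\langle\phi\rangle_u/I$ and $\sup_u\langle\phi\rangle_u/I$. Since $e^{-a}V(a)$ is non-increasing,
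$$
e^{-\eta}\bar V(a+\eta)\le V(a)\le e^\eta\bar V(a).
$$
Letting $\eta\to0$ gives the same bounds for the limit points of $V$.

It remains to evaluate $\langle\phi\rangle_u$. For $b>0$, let $\tau_b$ be the first time $W_k\ge b$. Decomposing at the last and at the first such time gives
$$
\sum_k\tilde E\phi(W_k-b)=e^bP\{\tau_b<\infty\}=\tilde Ee^{-(W_{\tau_b}-b)}\le1 .
$$
The number $D$ is a positive Kullback–Leibler divergence. Also $\tilde E[\lambda\cdot X_1]$ is the left derivative of $\psi(t\lambda)$ at $t=1$, which is at most $\lambda\cdot\mu$ by maximality of $\lambda$. Hence $0<D\le I$.

Let $b\to\infty$, along $-u+s\mathbb Z$ in the arithmetic case. The renewal theorem gives $\langle\phi\rangle_u\le D$ for every $u$. In the non-arithmetic case the limiting overshoot has density $\tilde P\{H>u\}/\tilde EH$, so $\int\phi=D(1-\tilde Ee^{-H})/\tilde EH$. This proves (3). □

## Appendix C. Proof of Theorem 3

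Subtract $\mu_0$ from each observation, so that $\mu_0=0$ and $\mu=\Delta$. In the lattice case $S_n$ then lives on a translate of $\mathbb Z$, to which we round the arguments of $p_n$ and $q_n$. Rounding changes $e^{-g}$ only by factors $1+o(1)$.

Put $\ell=1/g'(N)$. Regular variation gives $\ell\to\infty$, $N/\ell\sim\kappa g(N)$, $\ln N=o(g(N))$, and
$$
P\{X_1>vN\}=e^{-(v^\kappa+o(1))g(N)}\qquad(v>0).
$$
The next lemma is a form of the one-big-jump principle [19, 20]. We prove it because only a finite mean is assumed for the left tail. It holds along arbitrary sequences, and hence uniformly.

**Lemma 4.** *Let $N\to\infty$, $x\sim N$ and $n\asymp N$. Then (i) $\ln p_n(x)\sim-g(N)$, and (ii) $p_{n+k}(x+y)\sim e^{-y/\ell}p_n(x)$ whenever $|y|+|k|=O(\ell)$.*

*Proof.* Fix $\varepsilon>0$ with $\varepsilon^{\kappa-1}>4$. Put $t=2g(N)/N$ and $r=p\mathbf 1_{(-\infty,\varepsilon N]}$. Since $g(y)/y$ is eventually decreasing, $ty\le g(y)/2$ on $[y_0,\varepsilon N]$ for a fixed $y_0$. Hence $e^{ty}r(y)$ is uniformly bounded, and dominated convergence and convexity give
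$$
\int e^{t'y}r(y)\,dy\le1+o(t)\qquad(0\le t'\le t). \tag{10}
$$
Consequently, uniformly for $1\le l=O(N)$, all $s$, and fixed $\eta>0$,
$$
r_l(s)\le e^{-ts^++o(g(N))},\qquad\int_{s>\eta N}r_l(s)\,ds\le e^{-(2\eta-o(1))g(N)}. \tag{11}
$$

Expand $p_n(x)$ according to the number $j$ of steps exceeding $\varepsilon N$. The term $j=0$ is at most $e^{-(2-o(1))g(N)}$. For a large fixed $J$, the terms $j\ge J$ total at most
$$
\sum_{j\ge J}\|p\|_\infty n^jP\{X_1>\varepsilon N\}^{j-1}\le e^{-2g(N)}.
$$
For $1\le j<J$, write the large steps as $v_1N,\dots,v_jN$. The region where some $v_i>2$ contributes at most $e^{-(2^\kappa-o(1))g(N)}$. On $[\varepsilon,2]^j$, (11) bounds the integrand by
$$
\exp\Big\{-g(N)\Big[\sum v_i^\kappa+2\Big(1-\sum v_i\Big)^+-o(1)\Big]\Big\}.
$$
The continuous function in brackets exceeds $1$ except at $j=1$, $v_1=1$. Volumes and binomial coefficients are polynomial in $N$. Hence, for each small $\eta>0$, there is $c>0$ with
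$$
p_n(x)=n\int_{|s|\le\eta N}p(x-s)r_{n-1}(s)\,ds+O\big(e^{-(1+c)g(N)}\big). \tag{12}
$$

By the law of large numbers, $\int_{|s|\le\eta N}r_{n-1}\to1$. Since $\eta$ is arbitrary, (i) follows, and the error in (12) is $o(p_n(x))$. For $y=O(\ell)$, we have in the integral
$$
p(x+y-s)/p(x-s)=\exp\{-y/\ell+O(\eta)+o(1)\}.
$$
This proves (ii) for $k=0$.

It remains to treat $y=0$ and $0<k=O(\ell)$, since negative $k$ follows by exchanging the two times. As $S_k/\ell\to0$ in probability, the case $k=0$ gives
$$
p_{n+k}(x)=E_Pp_n(x-S_k)\ge(1-o(1))p_n(x).
$$
For the reverse inequality, use (12) at time $n+k$ and write $r_{n+k-1}=r_{n-1}*r_k$, with variables $s,s'$ satisfying $|s+s'|\le\eta N$. By (11), the part with $\max(s,s')>\eta N$ is at most
$$
\exp\{-[(1-\eta)^\kappa+2\eta-o(1)]g(N)\}=o(p_n(x)). \tag{13}
$$
On the rest, $|s|,|s'|\le2\eta N$, and $p(x-s-s')\le p(x-s)e^{2(s')^+/\ell}$ if $\eta$ is small. Now $e^{v^+}\le e^v+|v|$, $2/\ell\le t$, and $E_P|S_k|=o(\ell)$. Thus (10) gives $\int e^{2(s')^+/\ell}r_k(s')\,ds'\le1+o(1)$. Applying (12) with $2\eta$ yields $p_{n+k}(x)\le(1+o(1))p_n(x)$. □

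We also use the local central limit theorem for regular densities: uniformly in $x$,
$$
\sigma\sqrt{2\pi n}\,q_n(x)=e^{-(x-n\mu)^2/2n\sigma^2}+o(1).
$$
If $S_n=x$, one half of the sum deviates from its mean by at least $|x-n\mu|/2$. Chebyshev's inequality for that half, and the density bound for the other, give
$$
q_n(x)\le\frac{Cn^{-1/2}}{1+(x-n\mu)^2/n}. \tag{14}
$$

By Lemma 4, the sequence $\sigma\sqrt{2\pi n}\,p_n(n\mu)$ tends to zero with successive ratios tending to one. So we can choose $n_0=n_0(\alpha)\to\infty$ such that, with $x_0=n_0\mu$,
$$
p_*:=p_{n_0}(x_0)\sim\frac{\alpha}{\sigma\sqrt{2\pi n_0}}.
$$
Lemma 4(i) gives $x_0\sim N$. Thus (4) is equivalent to
$$
R(\alpha)=(1+o(1))\ell p_*+o(\alpha).
$$

**Lower bound.** Fix a small $\eta>0$. The event that $S_{n_0}=x_0+u\ell$ with $\eta\le u\le1/\eta$ has probability $(e^{-\eta}-e^{-1/\eta}+o(1))\ell p_*$. On this event, let $\rho$ be the first $n>n_0$ with $S_n\le n\mu$.

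Uniformly in $u$, the law of large numbers gives $\rho-n_0=O(\ell)$ and $\max_{n_0\le n\le\rho}|S_n-S_{n_0}|=o(\ell)$ in probability. The overshoot $\rho\mu-S_\rho$ is tight, because the walk $n\mu-S_n$ has finite positive drift. Hence, in probability,
$$
q_\rho(S_\rho)\sim\frac1{\sigma\sqrt{2\pi n_0}},\qquad p_\rho(S_\rho)\sim e^{-u}p_*,\qquad\Upsilon_\rho\sim\frac{e^u}\alpha .
$$
Letting $\eta\to0$ proves $R(\alpha)\ge(1-o(1))\ell p_*$.

**Upper bound.** By Lemma 1, we may restrict $A$ to a cone $\mathcal C(\delta,n_1)$ with $\delta<\mu/2$ and $n_1$ large. In this cone $\ln p_n(x)\sim-g(x)$ as $x\to\infty$. Points of $A$ have $p_n(x)\le\alpha\|q\|_\infty$, and therefore $x\ge(1-o(1))N$. The part of the cone with $x>(1+\delta)N$ is visited with probability at most
$$
\int_{(1+\delta)N}^\infty Cx\,e^{-(1-o(1))g(x)}dx=o(\alpha).
$$
Letting $\delta\to0$ slowly, we need only consider $A\cap\mathcal B$, where $\mathcal B$ is a rectangle about $(n_0,x_0)$ with sides $o(N)$. Within distance $O(\ell)$ of $\mathcal B$, chaining Lemma 4(ii) gives
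$$
\ln\frac{p_{n'}(x')}{p_n(x)}=-\frac{x'-x}\ell+o\Big(1+\frac{|x'-x|+|n'-n|}\ell\Big). \tag{15}
$$

Fix $T\ge1$. For $j\in\mathbb Z$, let $A_j$ be the part of $A\cap\mathcal B$ with $|n-n_0-jT\ell|\le T\ell/2$. Ignore empty blocks, and put $m_j=\sup_{A_j}p_n(x)$ and $y_j=\inf_{A_j}x$.

After first visiting $A_j$, the walk moves by $o(\ell)$ until the end of that block, with conditional probability $1-o(1)$. It then lies above $y_j-o(\ell)$ and within $O(\ell)$ of $\mathcal B$. Integrating its density by means of (15) gives, uniformly in $j$,
$$
P\{\text{visit }A_j\}\le(1+o(1))\ell m_j .
$$

The local central limit theorem gives $m_j\le(1+o(1))p_*$ for every $j$. If $j\ne0$, each point of $A_j$ satisfies
$$
|x-x_0|\ge\mu|j|T\ell/4\quad\text{or}\quad|x-n\mu|\ge\mu|j|T\ell/4 .
$$
In the first case, (15) shows that $p_n(x)/p_*$ is either at most $e^{-c|j|T}$ or at least $e^{c|j|T}$, and the latter has just been excluded. In the second case, apply (14) and $p_n\le\alpha q_n$. Thus
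$$
m_j\le Cp_*\Big(e^{-c|j|T}+\frac1{1+j^2T^2\ell^2/n_0}\Big).
$$
Since $\sum_{j\ge1}(1+j^2b^2)^{-1}\le\pi/(2b)$, we obtain
$$
R(\alpha)\le(1+Ce^{-cT}+o(1))\ell p_*+C\alpha/T+o(\alpha),
$$
with $c,C$ independent of $T$. Let $T\to\infty$. □

## Appendix D. Proof of Theorem 4

Let $\Upsilon^*=\sup_n\Upsilon_n$. Both statements follow from one estimate.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. Suppose that for each $K$ and all large $N$, we have $t_Np_n(x)\ge q_n(x)$ whenever $\varepsilon N\le n\le N$ and $0\le x-n\mu\le K$. Then*
$$
\int_0^{t_N}P\{\Upsilon^*>s\}\,ds\ge(1-\sqrt\varepsilon-o(1))\frac\Delta\sigma\sqrt{\frac{2N}\pi}.
$$

*Proof.* Put $T_k=S_k-k\mu$, $M=\max_{k\ge1}T_k$ and $\chi(u)=P\{M<-u\}$. We have $M=T_1+(M')^+$, where $M'$ is distributed as $M$. The difference $M^+-(M')^+$ is bounded by $|T_1|$ in absolute value and, by truncation, has mean zero. Hence $\int_0^\infty\chi=E_PM^-=\Delta$.

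The events $\{0\le T_n\le K,\ T_k<0\text{ for all }k>n\}$ are disjoint. Therefore
$$
E_P\min(\Upsilon^*,t_N)\ge\sum_{\varepsilon N\le n\le N}\int_{0\le x-n\mu\le K}q_n(x)\chi(x-n\mu)\,dx .
$$
Here $q_n(x)\sim(2\pi\sigma^2n)^{-1/2}$. For $G=\mathbb R$, the remaining integral is $\int_0^K\chi$. For $G=\mathbb Z$, its Cesàro limit in $n$ exists and is at least $\int_0^K\chi$. This follows from equidistribution if $\mu$ is irrational, and from periodicity and monotonicity of $\chi$ if $\mu$ is rational. Sum over $n$ and let $K\to\infty$. □

**Statement (I).** For large $y\in G$, take $N=\lfloor y/((1+\varepsilon)\Delta)\rfloor$. In the range of Lemma 5, the law of large numbers and monotonicity give
$$
p_n(x)=E_Pp(x-S_{n-1})\ge p(y)/2 .
$$
So we may take $t_N=1/p(y)$. If $w=\limsup R(\alpha)/\alpha$ is finite, the integral in Lemma 5 is at most $(w+o(1))\ln t_N$. Thus
$$
(w+o(1))\ln\frac1{p(y)}\ge\frac{1-\sqrt\varepsilon-o(1)}{\sigma\sqrt{1+\varepsilon}}\sqrt{\frac{2\Delta y}\pi}.
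$$
The claim is trivial if $c_*=\infty$. Otherwise let $y\to\infty$ along a sequence attaining $c_*$, and then let $\varepsilon\to0$.

**Statement (II).** Take $\varepsilon=1/4$. In the range of Lemma 5, counting paths with exactly one step of size at least $n\Delta/2$ gives
$$
p_n(x)\ge nE_P\Big[p(x-S_{n-1});\ |S_{n-1}-n\mu_0|\le\tfrac{n\Delta}2,\ \max_{i<n}X_i<\tfrac{n\Delta}2\Big]\ge cn^{-\gamma}.
$$
So we may take $t_N=CN^{\gamma-1/2}$. Put $\omega=1/(2\gamma-1)$. Lemma 5 and Theorem 1 give, for large $t$,
$$
ct^\omega\le\int_0^tP\{\Upsilon^*>s\}\,ds\le Ct^\omega .
$$
Choose $L>1$ with $cL^\omega\ge2C$. Then
$$
Lt\,P\{\Upsilon^*>t\}\ge\int_t^{Lt}P\{\Upsilon^*>s\}\,ds\ge Ct^\omega .
$$
Hence $R(\alpha)\ge c\alpha^{1-\omega}$, which matches Theorem 1. □

## Appendix E. Proof of Theorem 5

### E.1 Proof of the Risk Bound

Rejecting $\mathscr H_i$ requires $\Upsilon_{n,i+1}\ge1/\alpha_{i+1}$ or $\Upsilon_{n,i}\le\beta_i$ for some $n$. By translation and reflection, it suffices to take $p=f$ and $q=f(\cdot-\mu)$ with $\mu>0$, and to prove
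$$
\limsup_{\alpha\to0}\ \sup_{\theta\le0}\ \alpha^{-1}\Pr\{\text{visit }A\mid\theta\}<1. \tag{16}
$$

Theorem 2 applies, with $\lambda>0$. Fix $\varepsilon<\lambda/2$, and choose $\delta$ and a large $n_1$ so that (6) holds on $\mathcal C(2\delta,n_1)$. Let $\mathcal C=\mathcal C(\delta,n_1)$.

Since $f_n$ is symmetric unimodal, points of $A$ have $x>n\mu/2>0$. At such points $f_n(x-n\theta)\le f_n(x)$ for $\theta\le0$, which is the comparison used in [1, Lemma 2]. By our Lemma 1, visits to $A\setminus\mathcal C$ therefore have probability $o(\alpha)$, uniformly in $\theta\le0$.

Realize the walk with parameter $\theta$ as $S_n+n\theta$ under $P$. If it visits $(n,x)\in A\cap\mathcal C$, then $S_n\ge x$. By (6), either $Z_n\ge a-\varepsilon$ or $S_n>n(\mu+2\delta)$. The first alternative occurs for some $n$ with probability at most $R(e^\varepsilon\alpha)$.

For the second, the existence of a point $(n,x)\in A\cap\mathcal C$ implies
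$$
a\le z_n(x)\le n\big(I(\mu)+\tfrac32\lambda\delta+o(1)\big).
$$
For these $n$, Chernoff's bound gives
$$
P\{S_n>n(\mu+2\delta)\}\le e^{-n(I(\mu)+2\lambda\delta)}\le\alpha e^{-\lambda\delta n/3}.
$$
They all satisfy $n\ge ca$, so the sum over them is $o(\alpha)$. The left side of (16) is thus at most $e^\varepsilon$ times the limit (3). Let $\varepsilon\to0$.

### E.2 Proof of Termination

Let $c_i=(\theta_i'+\theta_i'')/2$. The rate function $I$ of $f$ is finite, even and convex, and vanishes only at zero. By Lemma 2(i), almost surely,
$$
n^{-1}\ln\Upsilon_{n,i}\to I(\theta-\theta_i')-I(\theta-\theta_i''),
$$
and this limit has the sign of $\theta-c_i$. The $c_i$ are strictly increasing, so the test stops if $\theta$ equals none of them.

If $\theta=c_j$, the ratios with $i<j$ tend to infinity and those with $i>j$ tend to zero. Put $T_n=S_n-n\theta$ and $v=(\theta_j''-\theta_j')/2$, and let $\lambda>0$ be the tilt at $v$. Symmetry and Lemma 2(ii) give
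$$
\ln\Upsilon_{n,j}=\ln\frac{f_n(nv-T_n)}{f_n(nv+T_n)}=2\lambda T_n+o(1+|T_n|).
$$
Since $|T_n|$ is almost surely unbounded, the test stops in this case too. □

## Appendix F. Proof of Theorem 6

Take $\theta_1'=0$, $p=f$ and $q=f(\cdot-\Delta)$. For $\kappa=1/2$, $f(x)=\frac14e^{-\sqrt{|x|}}$ has variance $120$, so the stated limits are those of Theorem 3. The error probability is at most $R(\alpha)$. We show that most paths used for the lower bound in Appendix C avoid the lower boundary before time $\rho$.

Keep the notation of that argument, put $\zeta=\eta/10$, and condition on $S_{n_0}=x\sim N$. By (12), with probability tending to one there is exactly one large step, and the other steps have sum in $[-\zeta N,\zeta N]$. If a partial sum of those other steps leaves $[-2\zeta N,2\zeta N]$, then an initial or a final segment of them has sum above $\zeta N$. By (11) this is negligible, as in (13). By exchangeability, the time $J$ of the large step is uniform.

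Thus, with conditional probability at least $1-\eta-o(1)$,
$$
J\le(1-\eta)n_0,\qquad|S_k|\le2\zeta N\ \ (k<J),\qquad S_k\ge(1-4\zeta)N\ \ (J\le k\le\rho),
$$
and $\rho\sim n_0$. For $J\le k\le\rho$ we then have $S_k>k\Delta/2$, so $\Upsilon_k\ge1$ by unimodality.

For $k<J$ we have $|S_k-k\Delta|\le(1-\eta+3\zeta)N$. The law of large numbers gives $f_k(y)\ge\frac12f(|y|+\zeta N)$, uniformly in $y$ and $k\le n_0$. Hence, for small $\alpha$,
$$
\Upsilon_k\ge\frac{f((1-\eta/2)N)}{2\|f\|_\infty}>f(N)=\alpha .
$$
The error probability is therefore at least $(1-\eta)(e^{-\eta}-e^{-1/\eta}-o(1))\ell p_*$. Let $\eta\to0$. □
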